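# Limits of Variance Reduction for Short At-the-Money Option Portfolios

Claude

*Autonomous unpublished manuscript*

This paper studies the worst-case cost of estimating a loss probability $p$ for a portfolio of short at-the-money options, priced in the normal model, on any number of correlated normal risk factors. Let $\varepsilon$ be the square root of the ratio of the holding period to the options' remaining life. We give an algorithm that uses $p^{-O(\varepsilon)}$ revaluations and real arithmetic operations, up to a factor polynomial in the dimension, $\log(1/p)$ and the accuracy. Under the randomized gap exponential time hypothesis, and for small $\varepsilon$, every algorithm needs time $p^{-\Omega(\varepsilon)}$. We also show, with no complexity assumption, that normal importance sampling cannot attain this rate. For every small $\varepsilon$ there are portfolios of basket options on which any choice of mean, covariance and equiprobable strata needs $p^{-c}$ samples, with $c>0$ independent of $\varepsilon$.

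(*Value-At-Risk*; *Importance Sampling*; *Stratified Sampling*; *Rare Event*; *Computational Complexity*)

## 1. Introduction

Calculating value-at-risk (VAR) requires estimates of the probability $p$ that a portfolio's loss $L$ over a holding period $\Delta t$ exceeds a threshold. Standard simulation needs on the order of $1/p$ revaluations to reach a fixed relative error. Glasserman, Heidelberger and Shahabuddin (2000), henceforth GHS, reduce this cost using the quadratic, or delta-gamma, approximation to $L$. They sample from the normal distribution obtained by exponentially twisting the quadratic, and they stratify on the same quadratic. When $L$ is exactly quadratic, they prove that their importance sampling (IS) is asymptotically optimal, so that $p^{-o(1)}$ samples suffice.

The test portfolios of GHS are not quadratic. Many consist of short at-the-money calls and puts, whose gamma decays as the underlying moves. For maturity $T$, the speed of this decay is measured by

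$$\varepsilon=\sqrt{\Delta t/(T-\Delta t)}.\tag{1}$$

We ask how much variance reduction is possible for such portfolios, uniformly over positions, correlations and the number of risk factors. For options priced in the normal model and small $\varepsilon$, the answer has three parts. Here and below, $c$ and $C$ denote positive absolute constants.

* On some portfolios of basket options, every normal IS distribution, with any equiprobable stratification, needs $p^{-c}$ samples. The exponent does not tend to zero with $\varepsilon$.
* Under the randomized gap exponential time hypothesis (Gap-ETH), no algorithm runs in time $p^{-c\varepsilon}$ times a polynomial in the size of the input.
* A non-normal combination of IS and stratification uses $p^{-C\varepsilon}$ revaluations and real arithmetic operations, up to a polynomial factor.

Subject to Gap-ETH, then, the best cost exponent is of order $\sqrt{\Delta t/T}$. The constants are not optimized, and we make no claim about practical performance at $p=0.01$.

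Several dominating points are known to defeat exponential twisting (Glasserman and Wang 1997), and the usual remedy is a mixture over those points (Sadowsky and Bucklew 1990). Capriotti (2007) observes this effect for straddles. Deo and Murthy (2021) obtain asymptotic optimality for a broad class of nonquadratic losses, with the model held fixed as the threshold grows. Wang, Katsevich and Tong (2026) prove nonasymptotic bounds in high dimension, given a unique nondegenerate dominating point. Our portfolios can have exponentially many such points, and finding them is part of the cost. We know of no earlier matching bounds in this setting.

The closest algorithmic work is Koehler, Lee and Risteski (2022) on Ising models; see also Moitra, Risteski and Rohatgi (2026). From the former we borrow the device of gridding the top eigenspace of a quadratic form, at a cost exponential in its dimension. Those papers assume the dimension is small. Our main estimate shows that, for short options, dimension $O(1+\varepsilon\log(1/p))$ always suffices.

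Section 2 describes the model and the limitation of normal IS. Section 3 gives the lower bound for all algorithms, and §4 gives the algorithm that matches it. Section 5 summarizes, and the Appendix contains the proofs.

## 2. Importance Sampling for Short Option Portfolios

### 2.1. The Model

Let $Z$ be a vector of $m$ independent standard normals, with law $\gamma$ and density $\phi$. The standardized move of the underlying of option $i$ is $a_i'Z$ for a unit vector $a_i$. Arbitrary correlations, baskets and spreads are therefore allowed. Let $\mathcal P(\varepsilon)$ be the class of losses

$$L(z)=L_0+b'z+\sum_i w_if_i(a_i'z),\qquad w_i\ge0,\tag{2}$$

where the sum is finite and each $f_i$ is twice continuously differentiable with

$$\max\{0,\,1-\varepsilon-\varepsilon^2u^2\}\le f_i''(u)\le1.\tag{3}$$

Write $P_x=P\{L(Z)>x\}$. Let $A=\sum_iw_ia_ia_i'$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m\ge0$. Then $0\preceq\nabla^2L\preceq A$ everywhere.

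In the normal (Bachelier) model, a short call or put has $f''(u)=\exp\{-(\varepsilon u-k)^2/2\}$. Here $\varepsilon$ is given by (1), and $k$ is the distance from spot to strike in standard deviations over the remaining life. Condition (3) holds if $k^2\le\varepsilon$, and it continues to hold for longer maturities. Both of our lower bounds use only short at-the-money straddles of a single maturity, for which

$$f(u)=\varepsilon^{-2}F(\varepsilon u),\qquad F(0)=F'(0)=0,\qquad F''(v)=e^{-v^2/2}.\tag{4}$$

The upper bound holds on all of $\mathcal P(\varepsilon)$.

### 2.2. Normal Changes of Measure

An IS estimator with sampling density $g$ has second moment

$$m_2(x,g)=\int_{\{L>x\}}\phi^2/g.$$

GHS write down the likelihood ratio for a general normal $g$ and then specialize to a one-parameter family. Twisting any other quadratic, such as the least-squares fit they try on their hardest example, again gives a normal $g$. Since $|f(u)-u^2/2|\le\varepsilon^2u^4/24$, one might expect the best normal $g$ to approach asymptotic optimality as $\varepsilon\to0$. In the worst case it does not.

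THEOREM 1. *There are absolute constants $c,\varepsilon_0>0$ with the following property. For each $0<\varepsilon\le\varepsilon_0$, there is a sequence of portfolios of short straddles (4) on baskets of risk factors, with thresholds $x_n$ and loss probabilities $p_n\to0$, such that every nonsingular normal density $g$ satisfies*

$$m_2(x_n,g)\ge p_n^{2-c}.$$

*For fixed $\varepsilon$, the numbers of options and risk factors are $O(\log(1/p_n))$.*

In the construction, a large loss selects one of about $\varepsilon^{-2}$ groups of risk factors. It moves the factors in that group by order $1/\varepsilon$, in a pattern that their covariances do not reveal. A normal distribution can imitate this only by inflating every group.

COROLLARY 1. *For these portfolios, combine any such $g$ with any strata that are equiprobable under $g$, and any fixed allocation of $N$ independent samples, at least one per stratum. If the estimator has variance at most $p_n^2$, then $N\ge p_n^{-c/2}/\sqrt2$.*

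The strata may be defined through any variable, including $L$ itself.

## 3. A Lower Bound for All Algorithms

Randomized Gap-ETH (Dinur 2016, Manurangsi and Raghavendra 2017) concerns 3-CNF formulas with $n$ variables and $O(n)$ clauses. It asserts that, for some $c>0$, no bounded-error algorithm running in time $2^{cn}$ distinguishes satisfiable formulas from those in which every assignment violates a fraction $c$ of the clauses.

THEOREM 2. *Assume randomized Gap-ETH. There are constants $c,\varepsilon_0>0$ such that, for each rational $0<\varepsilon\le\varepsilon_0$, no bounded-error algorithm that is given a portfolio, $x$ and $p$ can distinguish $P_x\ge p$ from $P_x\le p/10$ in time*

$$\mathrm{poly}(\text{input length})\cdot p^{-c\varepsilon}.$$

*This holds even for portfolios with one short straddle (4) on each asset, equal volatilities, and correlations of size $O(\varepsilon)$.*

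The theorem bounds total running time, including any time spent designing a sampler. It does not bound the number of revaluations alone. It applies to VAR as well, because any $\hat x$ with $p/10<P_{\hat x}<p$ separates the two cases by comparison with $x$.

Informally, the square root arises as follows. Twisting a straddle by $1+t$ gives a log-density close to $tu^2/2-\varepsilon^2u^4/24$. When $t$ is a large multiple of $\varepsilon$, this has two well-separated modes, with $u^2$ of order $1/\varepsilon$. Each asset then encodes one bit and adds order $1/\varepsilon$ to $\log(1/p)$. Weak correlations couple these $\varepsilon\log(1/p)$ bits into a maximum cut problem. Reducing maximum cut to a partition function through bimodal components is a standard idea for spin systems (Sly and Sun 2014). What matters here is the exchange rate between bits and $\log(1/p)$.

## 4. Attaining the Lower Bound

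### 4.1. Twisting the Loss Itself

We twist by the true loss and cap the twist at the threshold. Define

$$G_\theta(z)=\min\{1,e^{\theta(L(z)-x)}\},\qquad M(\theta)=E[G_\theta(Z)].$$

Under the density $\phi G_\theta/M(\theta)$, the event $\{L>x\}$ has probability $P_x/M(\theta)$, which increases with $\theta$. However, each eigenvalue with $\theta\lambda_j>1$ gives a direction in which this density may fail to be log-concave. The next result shows that the event stops being rare while the failure is still small. Put $\sigma^2=|E\nabla L(Z)|^2+\operatorname{tr}A^2$.

THEOREM 3. *There are absolute constants $K\ge2$ and $C$ with the following property. Let $\ell\ge4$ and $1/\ell\le\varepsilon\le1/4$, let $L\in\mathcal P(\varepsilon)$ with $A\ne0$, and suppose $P_x\ge e^{-\ell}$. Define $\theta_*$ by*

$$\sum_j\big((1-\varepsilon)\theta_*\lambda_j-1\big)^+=K\varepsilon^2\ell.\tag{5}$$

*Then $M(\theta)\le C\ell^6P_x$ for every $\theta\ge\min\{\theta_*,K\sqrt\ell/\sigma\}$.*

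### 4.2. Stratification and the Complete Algorithm

We use the following result of Applegate and Kannan (1991); see Lovász and Vempala (2006) for faster methods.

**Log-concave sampling.** Let $U$ be convex and $\beta$-Lipschitz on $[-R,R]^m$, and accessible by evaluation. At a cost polynomial in $m,\beta,R$ and $1/\eta$, one can sample within total variation $\eta$ of the density proportional to $e^{-U}$. At such a cost one can also estimate $\int e^{-U}$ to relative error $\eta$ with probability $1-\eta$.

Given a level $p$ and an accuracy $\delta$, set $\ell=\log(20/(\delta p))$. If $A=0$, the loss is normal and no simulation is needed. If $\varepsilon>1/4$, use standard simulation. If $\varepsilon<1/\ell$, replace $\varepsilon$ by $1/\ell$, which only enlarges the class.

**Capped Twisting and Stratification Algorithm**

1. Solve (5), and set $\theta=\min\{\theta_*,\,2K\sqrt{m\ell}/|\nabla L(0)|\}$ and $t=(1-2\varepsilon)\theta$.
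2. Let $r$ be the number of eigenvalues with $t\lambda_j>1$. Let $V$ be the $r\times m$ matrix whose $j$th row is $\sqrt{t\lambda_j-1}$ times the $j$th unit eigenvector of $A$.
3. Set $R^2=4\ell+2\log(2m)$. For each $h\in\mathbb Z^r$ with $\|h\|_1\le3K\varepsilon\ell$, define on $[-R,R]^m$
$$S_h=\{z:Vz-h\in[-\tfrac12,\tfrac12)^r\},\qquad \rho_h(z)=\phi(z)G_t(z)e^{-|Vz-h|^2/2}.$$
4. For each $h$, use log-concave sampling to obtain an estimate $\hat m_h$ of $m_h=\int\rho_h$, and $N$ samples from $\rho_h/m_h$. Let $\bar W_h$ be the sample average of
$$W_h(z)=I\{z\in S_h,\ L(z)>x\}\,e^{|Vz-h|^2/2}.$$
5. Return $\hat P=\sum_h\hat m_h\bar W_h$.

The values of $N$ and $\eta$ are specified in the proof.

THEOREM 4. *For every $L\in\mathcal P(\varepsilon)$, every $x$, and all $p,\delta\in(0,1/2)$, the algorithm achieves*

$$|\hat P-P_x|\le\delta\max\{p,P_x\}$$

*with probability at least $2/3$. Given $A$ and $\nabla L(0)$, it uses at most*

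$$\big(m\log(1/p)/\delta\big)^C\,p^{-C\varepsilon}$$

*revaluations and real arithmetic operations, where $C$ is an absolute constant.*

As is customary in simulation, this count ignores rounding error. With $\delta=1/4$, the algorithm solves the problem in Theorem 2. For small $\varepsilon$, it beats every normal change of measure on the portfolios of Theorem 1 by a power of $1/p$.

## 5. Summary

For short at-the-money options in the normal model, the cost exponent can be reduced to order $\sqrt{\Delta t/T}$, uniformly over portfolios. Under randomized Gap-ETH it cannot be reduced further. Normal IS with equiprobable strata cannot reach this order, whichever quadratic guides it.

The upper bound uses both the sign of the positions and the fact that each gamma is near its peak at the current price. Our results do not determine the exponent for short options with arbitrary strikes.

## Appendix A Proofs

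Notation introduced in a proof is local to that proof. We write $\mathrm{KL}$ for relative entropy.

### Proof of Theorem 1

We construct one block and then take independent copies of it.

*The block.* Let $\lambda\le1/1200$ and $b\le1$ be positive absolute constants, chosen below in that order. Suppose $\varepsilon^2\le b$. For a large integer $r$, set

$$B=\lceil b/\varepsilon^2\rceil,\quad D_0=\binom r3,\quad D=BD_0,\quad \rho^2=\frac{3D_0}{\varepsilon^2},\quad \kappa^2=\frac r{3D_0},\quad \kappa_0^2=1-3\kappa^2.$$

Then $b\rho^2/3\le D\le b\rho^2$. Terms $o(\rho^2)$ refer to $r\to\infty$ with everything else fixed.

The risk factors are $u_{kj}$ and $v_{kT}$, where $k\le B$, $j\le r$, and $T$ ranges over the three-element subsets of $\{1,\dots,r\}$. Let $u_{kT}\in\mathbb R^3$ collect the $u_{kj}$ with $j\in T$. Let $\mathbf E$ denote the finite average over independent uniform signs $s_k$ and indices $J_k\le r$. The loss is $L=L_1+L_2$, where

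$$L_1=\rho\varepsilon\sqrt{2rB/\pi}\;\mathbf Ef\Big(B^{-1/2}\sum_ks_ku_{kJ_k}\Big),\qquad L_2=\frac\lambda4\sum_{k,T}\sum_{\omega}f(\kappa_0v_{kT}+\kappa\,\omega'u_{kT}),$$

and $\omega$ runs over the four vectors in $\{\pm1\}^3$ with product $1$. Every argument of $f$ has unit variance, so this is a portfolio of the required form.

Put $y=\varepsilon\kappa u=\sqrt r\,u/\rho$, and define

$$Y_k=s_ky_{kJ_k},\qquad Y=\sum_kY_k,\qquad \mathcal E(u)=\mathbf E(|Y|-1)^2.$$

We have $|u|^2=\rho^2\mathbf EY^2$. Also $0\le\sqrt{\pi/2}\,|v|-F(v)\le1$ and $0\le f(v)\le v^2/2$, and each $j$ lies in $\kappa^{-2}$ triples. Hence, uniformly in $(u,v)$,

$$\rho^2\mathbf E|Y|-o(\rho^2)\le L_1\le\rho^2\mathbf E|Y|\le\rho|u|,\qquad 0\le L_2\le\tfrac\lambda2(|u|^2+|v|^2).\tag{A1}$$

Let $\nu$ be the probability measure proportional to $e^L\gamma$.

*Step 1: $\mathcal E\le20\lambda$ with $\nu$-probability tending to one.* We have $-|u|^2/2+\rho^2\mathbf E|Y|=\rho^2(1-\mathcal E)/2$. Integrating $e^{L_2}$ over the standard normal $v$ adds to the exponent a term between $0$ and $\lambda|u|^2/2+\lambda D\le\lambda\rho^2(2+\mathcal E)$. So the unnormalized log-density of $u$ lies between

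$$\rho^2(1-\mathcal E)/2-o(\rho^2)\qquad\text{and}\qquad\rho^2(1/2+2\lambda-\mathcal E/4).$$

The function $\rho\sqrt{\mathcal E}$ is 1-Lipschitz in $u$ and is at least $\big||u|-\rho\big|$. It vanishes when one row of $y$ consists of ones and the others are zero. Integrating over a unit cube at that point shows that the normalizing constant is at least $e^{\rho^2/2-o(\rho^2)}$. Therefore

$$\nu\{\mathcal E>20\lambda\}\le e^{-\lambda\rho^2/2+o(\rho^2)}\int_{\mathbb R^{Br}}e^{-(|u|-\rho)^2/8}\,du\to0,$$

because the integral is $e^{O(r\log r)}$ while $\rho^2$ is of order $r^3$.

*Step 2: if $\mathcal E\le20\lambda$, one row of $y$ is close to a sign vector.* This is a version of the theorem of Friedgut, Kalai and Naor (2002), as extended by Jendrej, Oleszkiewicz and Wojtaszczyk (2015). We include the short argument.

Suppose $Y=X_1+X_2$ with $X_1,X_2$ independent and symmetric. Then

$$\mathcal E=\mathbf E\big[(\max_i|X_i|-1)^2+\min_iX_i^2\big].$$

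Both $|X_i|$ are below $1/2$ with probability at most $4\mathcal E\le1/4$. So one of them, say $|X_1|$, is at least $1/2$ with probability at least $1/2$. On that event the bracket is at least $X_2^2/5$, since $(a-1)^2+1/4\ge a^2/5$ for all $a$. Thus $\min_i\mathbf EX_i^2\le10\mathcal E$.

Since $\mathbf EY^2\ge(1-\sqrt{\mathcal E})^2>10\mathcal E$, there is a first $k$ with $\mathbf E(Y_1+\dots+Y_k)^2>10\mathcal E$. The terms before $k$ have total variance at most $10\mathcal E$, and by the preceding paragraph so do the terms after $k$. The triangle inequality gives

$$\frac1r\sum_j(|y_{kj}|-1)^2\le(1+\sqrt{20})^2\mathcal E\le600\lambda.\tag{A2}$$

*Step 3: $v$ has a large second moment.* Given $u$, the $v_{kT}$ are independent under $\nu$. Each has density proportional to $e^{-v^2/2+\psi(v)}$, where $0\le\psi''\le\lambda$ and

$$\psi'(0)=\lambda\kappa_0\,\chi(y_{kT})/\varepsilon,\qquad \chi(y)=\tfrac14\sum_\omega F'(\omega'y).$$

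The function $\chi$ is odd in each coordinate. Strict concavity of $F'$ on $[0,\infty)$ gives $\chi(1,1,1)=(F'(3)-3F'(1))/4<0$. Hence there are absolute constants $\chi_0,\eta\in(0,1)$ such that $|\chi|\ge\chi_0$ whenever all three coordinates are within $\eta$ of $\pm1$.

Take $\lambda=\eta^2/1200$. By (A2), at least half the entries of row $k$ are within $\eta$ of $\pm1$. For large $r$, at least $D_0/9$ triples then have $|\chi(y_{kT})|\ge\chi_0$.

Integration by parts gives $E[v_{kT}\mid u]=E[\psi'(v_{kT})\mid u]$, so $|\psi'(0)|\le2E[\,|v_{kT}|\mid u]$. Squaring, summing and using Step 1 yields

$$E_\nu|v|^2\ge c_1\rho^2$$

for large $r$, where $c_1>0$ depends on neither $b$ nor $\varepsilon$. Choose $b=\min\{1,c_1/(2e^2)\}$ and $\varepsilon_0=\sqrt b$. Fix such an $r$, large enough that also $Br\le\rho^2$.

*Step 4: $\nu$ is far from normal.* Changing the sign of $u_{kj}$, together with all $v_{kT}$ for which $j\in T$, leaves $L$ unchanged. So does permuting rows or columns. Thus $\nu$ is centered, its covariance is diagonal, and the $v_{kT}$ have a common variance of at least $c_1\rho^2/D\ge2e^2$.

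Their conditional variances given $u$ are at most $1/(1-\lambda)\le2$. This is the bound of Brascamp and Lieb (1976): a density $e^{-U}$ with $U''\ge a>0$ has variance at most $1/a$.

Let $\bar\nu$ be the normal law with the same mean and covariance as $\nu$, and let $I=\mathrm{KL}(\nu\|\gamma)$. The difference $I-\mathrm{KL}(\bar\nu\|\gamma)$ equals the entropy of $\bar\nu$ minus that of $\nu$. Normal laws maximize entropy for a given covariance. Applying this to $u$, and to $v$ given $u$, we obtain

$$I-\mathrm{KL}(\bar\nu\|\gamma)\ge\tfrac D2\log(2e^2/2)=D.\tag{A3}$$

Since $L\ge0$ and the cumulant generating function is convex, $I\le\log Ee^{2L}$. By (A1), $2L\le8\rho^2+(|u|^2+|v|^2)/4$. The dimension is at most $2\rho^2$, so $I\le9\rho^2$ and $D\ge bI/27$.

*Step 5: independent copies.* Let $L^{(n)}$ be the sum of $n$ independent blocks, and let $x_n=nE_\nu L$. Cramér's theorem gives $\log p_n=-nI+o(n)$.

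Let $\nu_n$ be $\nu^{\otimes n}$ conditioned on $\{L^{(n)}>x_n\}$, an event whose probability tends to $1/2$. The law of large numbers in $L^1$ gives $\mathrm{KL}(\nu_n\|\gamma)=nI+o(n)$. The measure $\nu_n$ is invariant under the sign changes in each block and under permutations of the blocks. It is therefore centered with diagonal covariance, and by the same law of large numbers its variances converge to those of $\nu$. By (A3), its matching normal law $\bar\nu_n$ satisfies $\mathrm{KL}(\bar\nu_n\|\gamma)\le n(I-D)+o(n)$.

For normal $g$, the function $\log(g/\phi)$ is quadratic, so

$$E_{\nu_n}\log(g/\phi)=E_{\bar\nu_n}\log(g/\phi)\le\mathrm{KL}(\bar\nu_n\|\gamma).$$

Jensen's inequality now gives, uniformly in $g$,

$$\log m_2(x_n,g)\ge-\mathrm{KL}(\nu_n\|\gamma)-E_{\nu_n}\log(g/\phi)\ge-2nI+nD-o(n).$$

The theorem follows with $c=b/28$, after discarding finitely many $n$. □

### Proof of Corollary 1

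Suppose there are $k\le N$ strata. Let $\mu_j\ge0$, $\sigma_j^2$ and $n_j\le N$ be the mean, variance and sample size in stratum $j$. Since $\sum_j\mu_j=kp_n$, we have $k^{-1}\sum_j\sigma_j^2\ge m_2-kp_n^2$. The variance of the estimator is thus

$$\sum_j\frac{\sigma_j^2}{k^2n_j}\ge\frac{m_2-kp_n^2}{kN}.$$

If this is at most $p_n^2$, then $p_n^{-c}\le k(N+1)\le2N^2$. □

### Proof of Theorem 2

There are gap-preserving reductions of linear size from 3-SAT to bounded-degree maximum cut (Papadimitriou and Yannakakis 1991, Alimonti and Kann 2000). Gap-ETH therefore gives constants $d\ge1$, $a\in(0,1]$ and $c_0>0$ such that the following problem has no bounded-error algorithm with running time $O(e^{c_0n})$. The input is a number $k\ge0$ and the adjacency matrix $J$ of a graph with $n$ vertices and degrees at most $d$. The task is to distinguish

$$\text{YES: }\max_{s\in\{\pm1\}^n}(-s'Js)\ge k\qquad\text{from}\qquad\text{NO: }\max_{s\in\{\pm1\}^n}(-s'Js)\le k-an.$$

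Fix a rational $0<\tau\le a/(200d^2)$ and put $\eta=100\tau^2d^2$, so that $3\tau a\ge6\eta$. Fix an integer $M\ge11$ with $M^2\eta+\log(2\eta)\ge1$. Let $t=M\varepsilon$. We take $\varepsilon_0$ small enough that $t\le1/2$ and (A5) below holds.

Let the standardized asset moves be $X\sim N(0,\Sigma)$ with $\Sigma=I-\tau tJ$, and let $L=\sum_if(X_i)$. Then $\Sigma^{-1}=I+\tau tJ_t$ with $J_t=J\Sigma^{-1}$. We have $\|J_t\|\le2d$ and $\|J_t-J\|\le2\tau td^2$.

*Rescaling.* Substituting $X=\sqrt{M/\varepsilon}\,y$ gives

$$Ee^{(1+t)L}=c_\Sigma\int e^{M^2H(y)}dy,\qquad H(y)=\sum_iU_t(y_i)-\frac\tau2y'J_ty.\tag{A4}$$

Here $c_\Sigma=(M/(2\pi\varepsilon))^{n/2}(\det\Sigma)^{-1/2}\ge1$, and

$$U_t(y)=\frac{y^2}2-(1+t)D_t(y),\qquad D_t(0)=D_t'(0)=0,\qquad D_t''(y)=\frac{1-e^{-ty^2/2}}t.$$

As $t\to0$, we have $D_t(y)\to y^4/24$ and $U_t(y)\to3/2-(y^2-6)^2/24$, uniformly on $[-5,5]$. The ratio $D_t(y)/y^2$ is nondecreasing in $|y|$, and for small $t$ it exceeds $1$ at $|y|=5$. So $U_t(y)\le-y^2/2$ for $|y|\ge5$. Since $(y^2-6)^2\ge6(|y|-\sqrt6)^2$, all sufficiently small $t$ satisfy

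$$\begin{aligned}U_t(y)&\le\tfrac32+\eta-\tfrac14(|y|-\sqrt6)^2&&\text{for all }y,\\ U_t(y)&\ge\tfrac32-\eta&&\text{if }\big||y|-\sqrt6\big|\le\eta.\end{aligned}\tag{A5}$$

Write a vector $y$ as $\sqrt6\,s+e$, where $s$ is its sign vector. Then

$$\Big|\frac\tau2y'J_ty-3\tau s'Js\Big|\le6\tau^2td^2n+2\sqrt{6n}\,\tau d|e|+\tau d|e|^2\le\eta n+\frac{|e|^2}8.\tag{A6}$$

The last step bounds the middle term by $|e|^2/16+96\tau^2d^2n$.

Put $H_0=3n/2+3\tau k$ and $\Lambda=\log c_\Sigma+M^2(H_0-4\eta n)$. Note that $\Lambda\ge0$.

*NO instances.* By (A5) and (A6), $H\le H_0-4\eta n-|e|^2/8$. Moreover, $\int e^{-M^2|e|^2/8}dy\le(2\sqrt{8\pi}/M)^n\le1$. So (A4) is at most $e^\Lambda$, and Markov's inequality gives

$$P\{(1+t)L>j\}\le e^{\Lambda-j}\quad\text{for every }j.$$

*YES instances.* Take an optimal $s$. On the box $\|y-\sqrt6s\|_\infty\le\eta$ we have $H\ge H_0-3\eta n$. By the choice of $M$, the box contributes at least $e^{\Lambda+n}$ to (A4). On the box, $0<(1+t)L\le|X|^2\le10Mn/\varepsilon$. Split this range into unit intervals. For large $n$, some integer $0\le j\le10Mn/\varepsilon$ must then satisfy

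$$P\{(1+t)L>j\}\ge100\,e^{\Lambda-j}.$$

*The reduction.* For each integer $j$ in this range, set $x_j=j/(1+t)$ and $p_j=20e^{\Lambda-j}$. Whenever $p_j<1/2$, run the supposed algorithm $O(\log n)$ times, stopping each run at its time bound, and take a majority vote. Answer YES if any vote reports $P_{x_j}\ge p_j$. The inequalities above leave room to round the inputs to rationals of polynomial length.

Since $p_j\ge e^{-10Mn/\varepsilon}$, this decides the cut problem in time $\mathrm{poly}(n)\,e^{10cMn}$. Taking $c=c_0/(20M)$ gives a contradiction. □

### Proof of Theorem 3

In this proof, no constant $c,C,c_i,C_i$ depends on $K$. Since $M$ is nonincreasing, we may take $\theta=\min\{\theta_*,K\sqrt\ell/\sigma\}$.

*Moments.* The Gaussian Poincaré inequality and $0\preceq\nabla^2L\preceq A$ give $E|\nabla L|^2\le\sigma^2$. Also, $|\nabla L|$ is $\sigma$-Lipschitz. Gaussian concentration and the inequality $\|L-EL\|_k\le C\sqrt k\,\|\nabla L\|_k$ (Pisier 1986) then give, for $k\ge1$,

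$$\|\nabla L\|_k\le C\sigma\sqrt k,\qquad\|L-EL\|_k\le C\sigma k.\tag{A7}$$

By (3), $E\nabla^2L\succeq A/2$. The first two terms of the Hermite expansion therefore give

$$\operatorname{Var}L\ge|E\nabla L|^2+\tfrac12\operatorname{tr}\big[(E\nabla^2L)^2\big]\ge\sigma^2/8.$$

With (A7) for $k=4$, Hölder's inequality yields $E(L-EL)^+\ge c\sigma$. The Paley–Zygmund inequality then gives

$$P\{L\ge EL+c_1\sigma\}\ge c_1.\tag{A8}$$

*Quantiles.* Let $q(s)$ be the lower $\Phi(s)$-quantile of $L$, where $\Phi$ is the standard normal distribution function. Ehrhard's (1983) inequality says that $\Phi^{-1}\circ\gamma$ is concave under Minkowski combinations of convex sets. Since $L$ is convex, $q$ is convex; Paouris and Valettas (2018) use the inequality in the same way. As $L$ has the law of $q(Z_1)$, Jensen's inequality gives $q(0)\le EL$. By (A8), $q(s_0)\ge EL+c_1\sigma$ for an absolute constant $s_0\ge1$.

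If $P_x\ge1-\Phi(s_0)$, the theorem follows from $M\le1$. Otherwise, write $P_x=1-\Phi(s)$ with $s_0<s\le\sqrt{2\ell}$. Then $x\ge q(s)\ge EL$, and convexity gives

$$d:=x-q(0)\ge c_1\sigma s/s_0.\tag{A9}$$

*Case 1: $\theta d\ge2s^2$.* For $0\le v\le d$, convexity gives $q(s-sv/d)\le x-v$. The normal hazard rate on $[0,s]$ is at most $s+1\le2s$. Hence

$$P\{L>x-v\}\le1-\Phi(s-sv/d)\le P_xe^{\theta v}.$$

At $v=d$, the second inequality reads $P_xe^{\theta d}\ge1/2$. Thus $P\{L>x-v\}\le\min\{1,2P_xe^{\theta v}\}$ for all $v\ge0$. Splitting the following integral at $v=\ell/\theta$ gives

$$M(\theta)=\int_0^\infty\theta e^{-\theta v}P\{L>x-v\}\,dv\le2\ell P_x+e^{-\ell}\le3\ell P_x.$$

*Case 2: $\theta d<2s^2$.* By (A9) and $q(0)\le EL$,

$$\theta\sigma\le C_1\sqrt\ell,\qquad0\le\theta(x-EL)\le4\ell.\tag{A10}$$

We require $K>C_1$, which forces $\theta=\theta_*$.

Let $\chi(y)$ equal $y$ for $y\le0$, equal $y-y^2/2$ on $[0,1]$, and equal $1/2$ for $y\ge1$. Let $\mu$ be the probability measure proportional to $e^{\chi(\theta(L-x))}\gamma$, and put $\alpha=\mu\{L>x\}$. The normalizing constant is at least $M(\theta)\ge e^{-\ell}$, so

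$$d\mu/d\gamma\le e^{2\ell},\qquad\alpha\le\sqrt e\,P_x/M(\theta).$$

It suffices to prove that $\alpha\ge c\ell^{-6}$.

Hölder's inequality gives $E_\mu|Y|\le e^2\|Y\|_\ell$ for any $Y$, with the norm taken under $\gamma$. Combining this with (A7), (A10) and the Cauchy–Schwarz inequality,

$$\theta^2E_\mu\big[|\nabla L|^2I\{L>x\}\big]+\theta E_\mu(L-x)^+\le C\ell^2\sqrt\alpha.\tag{A11}$$

Let $\Pi$ project onto the eigenvectors of $A$ with $(1-\varepsilon)\theta\lambda_j>1$. Then

$$(1-\varepsilon)\theta\operatorname{tr}(\Pi A)-\operatorname{tr}\Pi=K\varepsilon^2\ell,\qquad\theta\operatorname{tr}(\Pi A)\le\theta^2\operatorname{tr}A^2\le C\ell.\tag{A12}$$

We bound the average gamma of the portfolio in these directions from above and from below.

For the upper bound, write the density of $\mu$ as $e^{-U}$. For a unit vector $e$, integration by parts gives $E_\mu\partial_e^2U=E_\mu(\partial_eU)^2\ge0$. Almost everywhere,

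$$\partial_e^2U=1-\theta\chi'\,\partial_e^2L-\theta^2\chi''(\partial_eL)^2\le1-\theta\,\partial_e^2L+I\{L>x\}\big(\theta e'Ae+\theta^2(\partial_eL)^2\big).$$

Sum over an orthonormal basis of the range of $\Pi$, and apply (A11) and (A12):

$$\theta E_\mu\operatorname{tr}(\Pi\nabla^2L)\le\operatorname{tr}\Pi+C\ell^2\sqrt\alpha.\tag{A13}$$

For the lower bound, we use the fact that an option loses its gamma only by producing a loss. Define $h$ by $h(0)=h'(0)=0$ and $h''(u)=\frac12I\{|u|\le1/(2\varepsilon)\}$. Then $\min\{1,\varepsilon^2u^2\}\le16\varepsilon^2h(u)$, so (3) gives

$$f_i''\ge h'',\qquad f_i''\ge1-\varepsilon-16\varepsilon^2h.$$

Put $L_1(z)=\sum_iw_i|\Pi a_i|^2h(a_i'z)$. Since $\sum_iw_i|\Pi a_i|^2=\operatorname{tr}(\Pi A)$,

$$\operatorname{tr}(\Pi\nabla^2L)\ge(1-\varepsilon)\operatorname{tr}(\Pi A)-16\varepsilon^2L_1.\tag{A14}$$

It remains to bound $E_\mu L_1$. The function $L_2=L-L_1$ is convex, with Hessian at most $A$ almost everywhere. Because $L_1$ is even, $E\nabla L_2=E\nabla L$, and so $E|\nabla L_2|^2\le\sigma^2$.

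Talagrand's (1996) inequality provides a coupling of $X\sim\mu$ and $Z\sim\gamma$ with $E|X-Z|^2\le2\,\mathrm{KL}(\mu\|\gamma)\le4\ell$. By convexity,

$$E_\mu L_2\ge EL_2+E[\nabla L_2(Z)'(X-Z)]\ge EL_2-2\sigma\sqrt\ell.$$

Also $EL_1\le\operatorname{tr}(\Pi A)/4$. With (A10)–(A12), this gives

$$\theta E_\mu L_1\le\theta(x-EL)+\theta E_\mu(L-x)^++\theta EL_1+2\theta\sigma\sqrt\ell\le C\ell+C\ell^2\sqrt\alpha.$$

Substituting into (A14), and using (A12) and (A13), we obtain

$$K\varepsilon^2\ell\le C_2\varepsilon^2\ell+C\ell^2\sqrt\alpha.$$

Take $K\ge C_2+1$. Then $\sqrt\alpha\ge\varepsilon^2/(C\ell)\ge1/(C\ell^3)$, as required. □

### Proof of Theorem 4

If $\varepsilon>1/4$, standard simulation needs $O(\delta^{-2}p^{-1})$ samples, which is within the stated bound. Replacing a smaller $\varepsilon$ by $1/\ell$ changes $e^{C\varepsilon\ell}$ by at most a constant factor. So assume $1/\ell\le\varepsilon\le1/4$ and $A\ne0$.

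*The twist is large enough.* Since $|\nabla L(0)-E\nabla L|\le\lambda_1\sqrt m$, we have $|\nabla L(0)|\le2\sigma\sqrt m$. Thus Theorem 3 applies to the $\theta$ of Step 1 whenever $P_x\ge e^{-\ell}$. As $G_t=G_\theta^{1-2\varepsilon}$, Jensen's inequality then gives

$$M(t)\le M(\theta)^{1-2\varepsilon}\le C\ell^6e^{2\varepsilon\ell}P_x.\tag{A15}$$

*There are few strata.* If $t\lambda_j>1$, then $(1-\varepsilon)\theta_*\lambda_j>1+\varepsilon$. By (5),

$$r\le K\varepsilon\ell,\qquad\operatorname{tr}(VV')\le K\varepsilon^2\ell.$$

The number $H$ of strata is therefore at most $e^{3K\varepsilon\ell}\sum_{h\in\mathbb Z^r}e^{-\|h\|_1}\le e^{3K\varepsilon\ell}3^r\le e^{C\varepsilon\ell}$.

*The strata omit little mass.* The rows of $V$ are orthogonal, so $s'VZ$ has variance $\operatorname{tr}(VV')$ for every sign vector $s$. Hence

$$P\{\|VZ\|_1>2K\varepsilon\ell\}\le2^re^{-2K\ell}\le e^{-2\ell}.$$

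Outside this event, the lattice point $h$ nearest to $VZ$ has $\|h\|_1\le3K\varepsilon\ell$. The complement of the cube also has probability at most $e^{-2\ell}$. So the strata omit probability at most $2e^{-2\ell}$.

*Each $\rho_h$ is log-concave.* Up to a constant, $-\log\rho_h$ is the maximum of the two functions

$$\tfrac12|z|^2+\tfrac12|Vz-h|^2\qquad\text{and}\qquad\tfrac12|z|^2+\tfrac12|Vz-h|^2-t(L(z)-x).$$

The first is convex. The second has Hessian at least $I+V'V-tA\succeq0$. Both are $\mathrm{poly}(m,\ell)$-Lipschitz on the cube, because $t|\nabla L(0)|\le2K\sqrt{m\ell}$ and $t\lambda_1\le1+K\ell$. The log-concave sampling result therefore applies.

*Error and cost.* First suppose that the masses and samples are exact, and let $Y=\sum_hm_h\bar W_h$. Its mean is the probability that $L>x$ and $Z$ lies in some stratum. Thus $P_x-2e^{-2\ell}\le EY\le P_x$. Since $0\le W_h\le e^{r/8}$ and $m_h\le M(t)$,

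$$\operatorname{Var}Y\le\frac1N\sum_hm_h^2e^{r/8}EW_h\le\frac{e^{r/8}M(t)P_x}N.$$

Take $N=\lceil C\ell^6e^{C\varepsilon\ell}/\delta^2\rceil$ with $C$ large enough.

If $P_x\ge e^{-\ell}$, the bias is at most $\delta P_x/10$. Then (A15) and Chebyshev's inequality give $|Y-P_x|\le\delta P_x/2$ with probability at least $0.9$. If $P_x<e^{-\ell}$, Markov's inequality shows that both $Y$ and $P_x$ lie in $[0,\delta p/2]$ with probability at least $0.9$.

Now run the subroutines with $\eta=\delta/(100NH)$. With probability at least $0.98$, all samples can be coupled to exact ones and all masses have relative error at most $\eta$. In that case $|\hat P-Y|\le\eta Y$, which gives the stated accuracy. The total cost is polynomial in $m,\ell,N,H$ and $1/\delta$, and so is at most $(m\log(1/p)/\delta)^Cp^{-C\varepsilon}$. □
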